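\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ind}[1]{\mathbb I[#1]}
\newcommand{\PPAD}{\textsf{PPAD}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\reg}{\mathsf{reg}}
\newcommand{\bv}{\mathbf v}
\newcommand{\bb}{\mathbf b}
\newcommand{\bp}{\mathbf p}
\newcommand{\bn}{\mathbf n}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}

\title{Equilibria of Discriminatory Auctions Are Hard to Compute and to Learn, Even with Two Bidders and Three Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
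\maketitle

\begin{abstract}
We ask whether bidders in a multi-unit discriminatory (pay-as-bid) auction can reach equilibrium efficiently. We prove that computing a Bayes--Nash equilibrium to inverse-polynomial accuracy is \PPAD-complete with only two bidders, three units and independent private valuations with diminishing marginal values. With six units, the two valuations can be identically distributed, a setting in which the single-unit auction is known to be tractable. Hardness holds for continuous bids and every sufficiently fine grid, under every tie-breaking rule, and with or without a ban on overbidding. Consequently, unless \PPAD{} has randomized polynomial-time algorithms, no efficient learning rule approaches equilibrium at a polynomial rate, in its iterates or in its time averages. The reduction rests on one feature of multi-unit demand: a bid on a later unit cannot exceed a bid on an earlier one.
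\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A pay-as-bid (PAB) auction awards $K$ identical units to the $K$ highest bids and charges each accepted bid. Governments sell debt this way, and electricity markets use the reverse format. Equilibria exist under broad conditions \citep{reny,js}, but they have been found only in special cases. The multi-dimensional valuations are commonly held to make the problem intractable, and this belief motivates bidding methods that avoid equilibrium analysis \citep{kw,gg}.

\citet{gs} show that an individual bidder can learn efficiently: with i.i.d.\ valuations and arbitrary competing bids, polynomial-time algorithms achieve sublinear regret. They leave open what happens to the market when all bidders learn, and in particular whether play converges to equilibrium. We prove the intractability, and use it to rule out fast convergence for every efficient learning rule, under a standard complexity assumption.

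\subsection{Our Contributions}

\textbf{Two Bidders and Three Units.} For every fixed $K\ge3$, finding an approximate equilibrium of a two-bidder PAB auction with independent valuations is \PPAD-complete (Theorem~\ref{thm:main} and Corollary~\ref{cor:complete}). One instance works simultaneously for all tie-breaking rules, for continuous bids and for all fine grids.

\textbf{Symmetric Bidders.} For $K\ge6$ the two bidders can have the same distribution, which may also have a density (Corollary~\ref{cor:robust}). For one unit and i.i.d.\ continuous values, equilibria can be computed efficiently \citep{fghk26}.

\textbf{Learning.} Unless \PPAD{} has randomized polynomial-time algorithms, no polynomial-time learning rule reaches an approximate equilibrium in polynomially many rounds (Theorem~\ref{thm:learn}). This holds even if the learners know both distributions, see all bids and coordinate their updates.

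\textbf{Techniques.} The ordering constraint on bids can make a bidder \emph{pool} several units at one price. The pooled payoff mixes the winning probabilities of these units, and need not be concave in the price. We force the winning probabilities to follow prescribed polynomials in \emph{every} approximate equilibrium. We then add rare types, each with exactly two attractive prices, whose choices simulate an arbitrary two-action polymatrix game.

\subsection{Related Works}

\textbf{Complexity of Auction Equilibria.} The closest results concern the first-price auction, which is the case $K=1$. \PPAD-completeness is known for subjective priors \citep{fghlp,fghk24}, for independent priors under a specially designed tie-breaking rule \citep{cp}, and for correlated priors \citep{ccc}; see Table~\ref{tab}. \citet{fghk26} give the algorithms for i.i.d.\ values mentioned above. They also show that, with discrete values and bids, deciding whether an approximate \emph{pure} equilibrium exists is NP-hard for two i.i.d.\ bidders. Our result concerns equilibria that always exist. \citet{caip} prove hardness for simultaneous auctions with combinatorial valuations. From \citet{cp} we borrow the idea of linearizing an auction by giving each bidder value zero with probability close to one.

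\begin{table}[h]
\centering\small
\caption{\PPAD-hardness results for auctions in which winners pay their bids.}\label{tab}
\begin{tabular}{llllll}
\toprule
& Bidders & Units & Priors & Ties & Bids\\
\midrule
\citet{fghlp} & unbounded & 1 & subjective & uniform & discrete\\
\citet{cp} & unbounded & 1 & independent & designed & discrete\\
\citet{ccc} & unbounded & 1 & correlated & uniform & discrete\\
This paper & 2 & 3 & independent & any & real or grid\\
This paper & 2 & 6 & i.i.d. & any & real or grid\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Multi-unit Auctions.} Pooling in PAB equilibria was identified by \citet{ewk}; see \citet{acprw} for a comparison of multi-unit formats. Our linearized auction consists of three coupled all-pay auctions. Its analysis adapts the classical no-gap and envelope arguments \citep{bkv,al,myerson} to approximate equilibria. The quartic that singles out two prices is the one that shows the moment curve to be neighborly \citep{gale}.

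\textbf{Learning in Auctions.} \citet{gg} and \citet{gs} design efficient no-regret algorithms for PAB auctions. No-regret play approaches the set of Bayesian coarse correlated equilibria \citep{hst}. Its relation to Nash equilibrium in single-unit auctions is studied by \citet{dhlz} and \citet{ab}. \citet{bfo} observe convergence numerically in a wide range of auctions. Our result limits how far such observations can be turned into general guarantees.

\section{Model}

\textbf{Notations.} Write $[d]=\{1,\dots,d\}$ and $x_+=\max(x,0)$. The indicator function is $\ind{\cdot}$, and $F(x^-)$ is the left limit of $F$ at $x$. Constants in $O(\cdot)$ depend only on $K$. The notation $O^*(\cdot)$ also hides a polynomial in the size $d$ of the game being simulated. The degree of this polynomial never depends on the exponent $C$ chosen in Section~\ref{sec:types}.

\subsection{Pay-as-Bid Auctions}

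Two bidders compete for $K$ units. Each has a private valuation $\bv$ with $1\ge v_1\ge\dots\ge v_K\ge0$. The valuations are drawn independently from finitely supported distributions. We call unit $k$ \emph{valued} if $v_k>0$.

\textbf{Allocation and Payment Rule.} A bid is a nonincreasing vector $\bb\in[0,1]^K$. Its entries are either arbitrary reals or multiples of a grid step $\epsilon$. The $K$ highest of the $2K$ entries win and are paid. Ties are resolved by an arbitrary, possibly randomized, function of the bids. We allow, but do not require, the no-overbidding (NOB) constraint of \citet{gs}, under which no prefix sum of $\bb$ exceeds the corresponding prefix sum of $\bv$.

We say that unit $k$ of one bidder \emph{faces} unit $K+1-k$ of the other. Exactly one of two facing units is won, and if their bids differ, it is the one with the higher bid. The expected utility of bidding $\bb$ is
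\[
\mathsf U_\bv(\bb)=\sum_{k=1}^K(v_k-b_k)\,\mathbb P[\text{unit $k$ is won}].
\]

\subsection{Problem Statement}

\begin{definition}
A strategy maps each valuation to a distribution over permitted bids. Given the rival's strategy, let $\reg(\bv,\bb)=\sup_{\bb'}\mathsf U_\bv(\bb')-\mathsf U_\bv(\bb)$. A pair of strategies is a \emph{$\delta$-equilibrium} if $\mathbb E[\reg(\bv,\bb)]\le\delta$ for both bidders.
\end{definition}

This ex-ante notion is weaker than the interim and well-supported ones, so our hardness result covers those too.

\textbf{Source Problem.} A \emph{game} is a rational matrix $Q\in[-1,1]^{d\times d}$ together with a rational vector $\mathbf f\in[-1,1]^d$. For $\bp\in[-1,1]^d$, let
\[
\gap(\bp)=\max_{s\in[d]}\big(|z_s|-p_sz_s\big),\qquad\text{where }\mathbf z=Q\bp+\mathbf f .
\]
This function is $O(d)$-Lipschitz in the maximum norm.

\citet{rub} proved that, for some constant $c>0$, finding a $c$-approximate Nash equilibrium of a two-action polymatrix game of degree three with bounded payoffs is \PPAD-hard. Suppose player $s$ takes the first action with probability $(1+p_s)/2$. After a constant rescaling, the advantage of this action has the form $z_s$, and the player's regret is $(|z_s|-p_sz_s)/2$. Adding dummy players gives the following statement, and lets us assume throughout that $d$ is large.

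\begin{proposition}[\citealp{rub}]\label{prop:rub}
Finding $\bp$ with $\gap(\bp)\le1/d$ is \PPAD-hard.
\end{proposition}

Our main result embeds every game in a PAB auction.

\begin{theorem}\label{thm:main}
Fix $K\ge3$. Given a game, one can construct in polynomial time a two-bidder $K$-unit PAB auction, valuations $\bv^1,\dots,\bv^d$ in the support of bidder~2, and numbers $\gamma,\delta\ge d^{-O(1)}$ with the following property. In every $\delta$-equilibrium, the vector
\begin{equation}\label{eq:decode}
p_s=2\,\mathbb P\big[\text{bidder 2 bids }b_K>0.3\gamma\mid\bv^s\big]-1,\qquad s\in[d],
\end{equation}
satisfies $\gap(\bp)\le5d^{-2}$. This holds for continuous bids and every grid step $\epsilon\le\delta$, for every tie-breaking rule, and with or without NOB. If $K\ge6$, the two bidders can be given the same distribution.
\end{theorem}

\begin{corollary}\label{cor:complete}
Fix $K\ge3$ and a tie-breaking rule whose allocation probabilities are computable in polynomial time. Given the two distributions, with $1/\delta$ and $1/\epsilon$ in unary, finding a $\delta$-equilibrium is \PPAD-complete. So is finding a finitely supported $\delta$-equilibrium with continuous bids. For $K\ge6$, both statements hold for i.i.d.\ valuations.
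\end{corollary}

All proofs appear in Appendix~\ref{apx}.

\section{The Hard Auction}\label{sec:construction}

\textbf{Overview of the Construction.} Three pairs of facing units are contested, and we call them \emph{lines}. Bidder~1 has an abundant \emph{fringe} type. Its indifference fixes how much bid mass of bidder~2 fits into each price interval of each line. Bidder~2 has three \emph{classes} of types that fill this space. Their incentives in turn fix the fringe's bid distributions.

Bidder~2 also has rare \emph{probe} types. A probe chooses between two prices, so we view it as an edge on the price axis and its choice as a flow. Any net flow displaces class~3, and the fringe's response strongly discourages this. Flow is therefore almost conserved, and a cycle of probes stores one number $p_s$. Most probes pool all three lines. One probe per cycle, its \emph{writer}, pools only the last two, and so also displaces class~1. This produces a weak signal that every cycle can read.

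\subsection{Constructing the Cycles}

For $t\in[d]$, let $\ell_t=0.2+t/(20d)$. The signal produced by the writers will be
\[
W_\bp(x)=\sum_{t=1}^dp_t\int_0^xz\,\ind{\ell_t\le z\le0.6-\ell_t}\,dz .
\]
A directed edge $e$ has a tail $q_e\in\mathbb R$ and a head $q'_e\in\mathbb R$. A cycle will respond to the signed area of the polygon that it inscribes in the graph of $W_\bp$. The next lemma shows that these areas can approximate any linear map.

\begin{lemma}\label{lem:cycles}
One can construct in polynomial time directed cycles $Z_1,\dots,Z_d$, with $O(d^{12})$ edges in total, such that:
\begin{enumerate}
\item[(a)] All nodes are distinct rationals in $[0.1,0.4]$, at least $d^{-30}$ apart.
\item[(b)] $Z_s$ contains the edge $\ell_s\to0.6-\ell_s$, called its writer. Every other edge has $q_e+q'_e\le0.51$.
\item[(c)] For all $\bp\in[-1,1]^d$ and $s\in[d]$,
\[
\Big|(Q\bp)_s+\sum_{e\in Z_s}(q_e+q'_e)\big(W_\bp(q'_e)-W_\bp(q_e)\big)\Big|\le d^{-2}.
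\]
\end{enumerate}
\end{lemma}

\subsection{Constructing the Valuations}\label{sec:types}

Set $\lambda=100K$ and
\[
(g_1,g_2,g_3)=(10^4,10^2,1),\quad (m_1,m_2,m_3)=(g_1-g_2,\,g_2-g_3,\,1),\quad (c_1,c_2,c_3)=(K-2,1,1).
\]
Let $k_j=c_1+\dots+c_j$. For a large integer constant $C$, define
\[
\tau=d^{-C},\qquad\mu=\tau^5,\qquad\eta=\mu^4,\qquad\gamma=\eta^{20},\qquad\delta=\gamma^4 .
\]
Each type below has a \emph{mass}, and is drawn with probability $\gamma$ times its mass. The remaining probability goes to the zero valuation.

\textbf{Fringe and Main Types.} The fringe type has mass $\eta^{-5}$ and valuation
\[
(1/g_3,\,1/g_2,\,1/g_1,\,0,\dots,0).
\]
A \emph{main} type is described by weights $\bw=(w_1,w_2,w_3)$ and has valuation
\[
(\underbrace{\eta w_1,\dots,\eta w_1}_{K-2},\ \eta^2w_2,\ \eta^3w_3).
\]
Its \emph{depth} is the number of positive weights, which always form a prefix. \emph{Line $j$} consists of unit $K-3+j$ of a main type and the facing unit $4-j$ of the fringe. Bidder~1 receives the fringe type and bidder~2 receives the main types. In the i.i.d.\ version, for $K\ge6$, both bidders receive all types. The main types are the classes and probes defined next.

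\textbf{Classes.} On $[0,1]$, define the target curves $\bar{\mathbf P}=(\bar P_1,\bar P_2,\bar P_3)$ by
\[
\bar P_1=\frac{2x}\lambda-2\tau x^3,\qquad
\bar P_2=\frac{2x}{\lambda}-\frac{x^2}{2\lambda},\qquad
\lambda\bar P_3=2x+\frac{x^2}{4\lambda}+1.2\tau x^3-\tau x^4-\tfrac12(x-\tfrac12)_+^2 .
\]
Let $\bn^1=(\lambda,0,0)$, $\bn^2=(1,\lambda,0)$ and $\bn^3=(1,1,\lambda)$. The derivatives $S_j$ of $\langle\bn^j,\bar{\mathbf P}\rangle$ are
\begin{gather*}
S_1=2-6\lambda\tau x^2,\qquad S_2=2+\tfrac2\lambda-x-6\tau x^2,\\
S_3=2+\tfrac4\lambda-\tfrac x{2\lambda}-2.4\tau x^2-4\tau x^3-(x-\tfrac12)_+ .
\end{gather*}
Extend them continuously by constants outside $[0,1]$. They are nonincreasing and $O(1)$-Lipschitz, with values in $[1,3]$. On $(0,\frac12)$, the function $R=-S_3'$ is at least $1/(2\lambda)$.

Class $j$ consists of $40g_j/\eta$ types, each of mass $\eta$. The $i$th type has \emph{slope} $\sigma=S_j(i\eta/m_j)$ and weights $(k_j/\sigma)\,\bn^j$.

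\textbf{Probes.} There is one probe of mass $2\mu$ for each edge $e$ of Lemma~\ref{lem:cycles}. Writing $q=q_e$ and $q'=q_e'$, let
\[
\bu^e=\Big(0.6-q-q',\ \tfrac12+2\lambda\tau(q^2+4qq'+q'^2),\ \lambda\Big),\qquad
\bar\sigma_e=2+\tfrac2\lambda(u^e_1+u^e_2)-2\tau qq'(q+q').
\]
Comparing coefficients gives
\begin{equation}\label{eq:wells}
\langle\bu^e,\bar{\mathbf P}(x)\rangle-\bar\sigma_ex=\tau q^2q'^2-\tau(x-q)^2(x-q')^2-\tfrac12(x-\tfrac12)_+^2 ,
\end{equation}
which is maximized exactly at $q$ and $q'$. We also have
\begin{equation}\label{eq:basis}
\bu^e=\bn^3+\frac{u_2^e-1}\lambda\,\bn^2+\frac{\omega_e}\lambda\,\bn^1,\qquad
\omega_e:=u_1^e-1-\frac{u_2^e-1}\lambda=\omega_0-(q+q')+O(\tau),
\end{equation}
where $\omega_0=1/(2\lambda)-0.4$ does not depend on $e$.

A small tilt encodes $\mathbf f$. Let $\kappa=12\tau/m_1$. Set $f_e=f_s$ if $e$ is the writer of $Z_s$, and $f_e=0$ otherwise. Let $\bar\nu(z)=\mu\sum_e(\ind{q_e\le z}+\ind{q'_e\le z})$, and let $\bar\nu_{\rm w}$ be the same sum over writers only. Define $\theta_e=O^*(\mu)$ and $\sigma_e$ by
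\begin{equation}\label{eq:tilt}
\theta_e\,(q'-q)=\mu\kappa f_e-\int_q^{q'}\big(R(z)\bar\nu(z)-\kappa\omega_ez\,\bar\nu_{\rm w}(z)\big)\,dz,\qquad\sigma_e=\bar\sigma_e-\theta_e\in[1.9,2.1].
\end{equation}
If $e$ is not a writer, then $u_1^e\ge0.09$, and its probe has weights $(K/\sigma_e)\,\bu^e$. If $e$ is a writer, then $u_1^e=0$, and its probe has weights $(2/\sigma_e)\,\bu^e+(2K\lambda,0,0)$. The valuation of the writer of $Z_s$ is the vector $\bv^s$ of Theorem~\ref{thm:main}.

\textbf{Size of the Instance.} There are polynomially many types, and all numbers are rationals of polynomial length. The main types have total mass $O(1)$. Their positive weights lie between two positive constants, so their valuations are nonincreasing and belong to $[0,1]^K$. A weight other than a type's last positive weight is at most $K$, except for the first weight of a writer.

\section{Structure of Equilibria}\label{sec:analysis}

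Fix any $\delta$-equilibrium of this auction.

\subsection{Passing to a Contest}

We measure bids in units of $\gamma$ and probabilities as masses. We follow the fringe type of bidder~1, with line bids $a_1\le a_2\le a_3$, and the main types of bidder~2, with line bids $\beta_1\ge\beta_2\ge\beta_3$. By convention, $\beta_j=0$ when $w_j=0$. Given a measure $\mathsf F$ on fringe bids and a measure $\mathsf M$ on pairs of a main type and its bid, let
\[
P_j(x)=\eta^j\,\mathsf F(a_j\le x),\qquad G_j(x)=\mathsf M(w_j>0,\ \beta_j\le x),\qquad h_j(x)=\frac{G_j(x)}{g_j}-x .
\]
The \emph{contest payoffs} of the fringe and of a main type are, respectively,
\[
\sum_{j=1}^3h_j(a_j)\qquad\text{and}\qquad\sum_{j=1}^3\big(w_jP_j(\beta_j)-c_j\beta_j\big).
\]
A bid is \emph{played} if it lies in the support of $\mathsf F$ or $\mathsf M$.

\begin{lemma}\label{lem:contest}
There are finitely supported measures $\mathsf F$ and $\mathsf M$ such that:
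\begin{enumerate}
\item[(a)] Each type has its prescribed mass, apart from a total deficit of at most $\eta$. For each type, valued line and threshold, the mass of bids up to the threshold is within $\eta$ of its value in the equilibrium.
\item[(b)] The contest payoff of every played bid, even when evaluated with the left limits of $P_j$ and $G_j$, is within $O(\eta)$ of the supremum over all real, nonnegative, correctly ordered bids.
\end{enumerate}
\end{lemma}

\subsection{Forcing the Target Curves}

A \emph{$j$-stop} is the line-$j$ coordinate of a played bid of a type of depth $j$. The next lemma shows that the low prices are filled at a fixed density, and that low bids pool.

\begin{lemma}\label{lem:structure}
The following hold for $j\in\{1,2,3\}$.
\begin{enumerate}
\item[(a)] For $x\in[0,2]$, we have $G_j(x)=g_jx+O(\eta)$, and there is a $j$-stop in $[x,x+O(\eta)]$.
\item[(b)] Writers play $\beta_1>9$. Apart from this coordinate, a played bid whose stop is at most $1.5$ has all its valued coordinates within $O(\eta)$ of the stop.
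\item[(c)] For $x\in[\sqrt\eta,2]$ and $y\ge x$, we have $P_j(y)-P_j(x)=O(y-x+\eta)$. If $j\le2$, this difference is at most $\frac3\lambda(y-x)+O(\eta)$.
\end{enumerate}
\end{lemma}

Let $\nu(x)$ be the mass of probes with $\beta_3\le x$, and $\nu_{\rm w}(x)$ the mass of writers with $\beta_3\le x$. Both are $O^*(\mu)$. Define
\[
r_1(x)=x+\nu_{\rm w}(x)/m_1,\qquad r_2(x)=x,\qquad r_3(x)=x-\nu(x).
\]
These functions record how the probes displace the classes. Write $\mathbf P=(P_1,P_2,P_3)$, $V_j=\langle\bn^j,\mathbf P\rangle$ and $X=[\sqrt\eta,1]$.

\begin{lemma}\label{lem:envelope}
For each $j$ there is a number $A_j$ such that
\[
V_j(x)\le A_j+\int_0^xS_j(r_j(z))\,dz+O(\sqrt\eta)\qquad\text{for all }x\in X .
\]
Equality holds up to $O(\sqrt\eta)$ on all of $X$ if $j\le2$, and at the stops of class~3 in $X$ if $j=3$. Every point of $X$ is within $O^*(\mu)$ of such a stop. A class-$j$ type that plays a stop $x\in X$ has slope $S_j(r_j(x))+O(\sqrt\eta)$.
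\end{lemma}

\subsection{Incentives of the Probes}

For an edge $e$, let $\chi_e(z)=\ind{q_e\le z}-\ind{q'_e\le z}$.

\begin{lemma}\label{lem:probes}
Every stop played by probe $e$ is within $O^*(\tau^2)$ of $q_e$ or $q'_e$. Let $(1+\phi_e)/2$ be the fraction of its mass near $q'_e$. Let $I=\sum_e\phi_e\chi_e$, and let $\tilde p_s$ be the value of $\phi_e$ for the writer of $Z_s$. Define
\begin{equation}\label{eq:J}
J_e=-\int R\,I\,\chi_e\,dz+\kappa\Big(f_e+\omega_e\big(W_{\tilde\bp}(q'_e)-W_{\tilde\bp}(q_e)\big)\Big).
\end{equation}
There is $\Delta=O^*(\tau^2)$ such that $J_e>\Delta$ implies $\phi_e=1$, and $J_e<-\Delta$ implies $\phi_e=-1$.
\end{lemma}

The first term of \eqref{eq:J} forces the flows on each cycle to be nearly equal. It cancels when we sum around a cycle, and by Lemma~\ref{lem:cycles} the remainder is close to $\kappa(Q\tilde\bp+\mathbf f)_s$. Appendix~\ref{apx:main} turns this into a proof of Theorem~\ref{thm:main}.

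The construction tolerates two further changes to the model.

\begin{corollary}\label{cor:robust}
After $\delta$ is reduced by a constant factor, Theorem~\ref{thm:main} also holds in each of these settings:
\begin{enumerate}
\item[(a)] Utility is value minus $\alpha$ times payment, for a fixed rational cost of capital $\alpha\in(0,1]$.
\item[(b)] NOB is not imposed and the valuations have piecewise constant densities. Here \eqref{eq:decode} conditions on the mixture component that replaces $\bv^s$.
\end{enumerate}
\end{corollary}

\section{Consequences for Learning}

Suppose the auction is repeated on a grid, with fresh valuations in each round and a polynomial-time tie-breaking rule. An \emph{efficient learning rule} is a randomized algorithm that receives the two distributions, $\epsilon$, $\delta$ and the entire history. In round $t$ it outputs a strategy for each bidder, as a circuit that samples a bid given a valuation. Its running time is polynomial in the input size, $1/\epsilon$, $1/\delta$ and $t$.

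The rule \emph{converges at a polynomial rate} if there is a horizon $T$, polynomial in the input size, $1/\epsilon$ and $1/\delta$, with the following property. On every instance, with probability at least $1/2$, there is $t\le T$ such that either the strategies of round $t$ or the bidders' average strategies over rounds $1,\dots,t$ form a $\delta$-equilibrium.

\begin{theorem}\label{thm:learn}
Suppose an efficient learning rule converges at a polynomial rate in two-bidder PAB auctions for some fixed $K\ge3$, or in those with i.i.d.\ valuations for some fixed $K\ge6$. Then every problem in \PPAD{} has a randomized polynomial-time algorithm.
\end{theorem}

In particular, the theorem applies when both bidders run a polynomial-time no-regret algorithm, such as those of \citet{gs}, and budgets do not bind. Both regrets then vanish at a polynomial rate. Under the complexity assumption, the equilibrium error does not.

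\section{Conclusion}

Two bidders and three units suffice to make pay-as-bid equilibria as hard to find as Nash equilibria of general games, by computation or by learning. The result is a worst-case statement at inverse-polynomial accuracy, and its exponent is large. It does not exclude slow convergence, or fast convergence for well-behaved distributions. Our argument uses three lines to place the two maxima in \eqref{eq:wells} freely. It therefore leaves open the case of two units, and the i.i.d.\ case with two to five units. It also does not address pure value maximizers ($\alpha=0$). A useful next step is to find conditions on the valuations under which pooled payoffs have a single peak in equilibrium, and to determine whether these restore convergence.

\appendix
\section{Omitted Proofs}\label{apx}

\subsection{Proof of Lemma~\ref{lem:cycles}}

We first build closed walks with repeated nodes. Say that an edge \emph{contributes} its summand in (c). Reversing an edge negates its contribution.

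The walk for $s$ starts with $0.1\to\ell_s\to0.6-\ell_s\to0.1$. This contributes $\sum_tB_{st}p_t$, for computable rationals with $|B_{st}|\le3$. Let $\xi=d^{-5}$. One lap $\ell_t\to\ell_t+\xi\to\ell_t-\xi\to\ell_t$ contributes
\[
\xi\big(W_\bp(\ell_t+\xi)-2W_\bp(\ell_t)+W_\bp(\ell_t-\xi)\big)=\xi^2\ell_tp_t+O(d\xi^3).
\]
Let $n_{st}=O(\xi^{-2})$ be an integer nearest to $-(Q_{st}+B_{st})/(\xi^2\ell_t)$. For each $t$, extend the walk by the edge $0.1\to\ell_t$, then $|n_{st}|$ laps (reversed if $n_{st}<0$), and then the edge $\ell_t\to0.1$. The two connecting edges cancel. The whole walk thus contributes $-(Q\bp)_s+O(d^2\xi)$. All walks together have $O(d^{12})$ edges.

Now keep the endpoints of the writers fixed, and shift every other occurrence of a node by its own positive multiple of $d^{-30}$, of size $O(d^{-18})$. This gives (a) and (b). Since $W_\bp$ is $d$-Lipschitz, the contributions change by $O(d^{-5})$ in total, which proves (c). \qed

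\subsection{Proof of Lemma~\ref{lem:contest}}

For continuous bids, put $\epsilon=\delta$. Positive values are $\Omega(\eta^3)$. Every deviation used in this proof bids at most $2\eta^4$ on valued units and zero elsewhere, so it satisfies NOB. Each bidder has a nonzero valuation with probability $O(\gamma\eta^{-5})$.

\textbf{Zero valuations.} The regret of the zero valuation equals its expected payment. Both valuations are zero with probability at least $1/2$, and the highest bid is always paid. Hence $\mathbb E[b_1\mid\bv=0]\le4\delta$ for each bidder. By Markov's inequality, $\mathbb P[b_1>\gamma^2\mid\bv=0]\le4\gamma^2$.

\textbf{High bids.} By the previous step, bidding an amount in $(\gamma^2,2\gamma^2]$ on each valued unit earns $\sum_kv_k-O(\gamma\eta^{-5})$. Any bid $\bb$ earns at most $\sum_k(v_k-b_k)_+$. Therefore
\begin{equation}\label{eq:high}
\reg(\bv,\bb)\ge\sum_k\min(v_k,b_k)-O(\gamma\eta^{-5}).
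\end{equation}
Call a bid \emph{high} if it exceeds $\eta^4$ on a valued unit. By \eqref{eq:high}, high bids have probability $O(\delta\eta^{-4})$.

\textbf{Ties and unvalued units.} Take a bid that is not high. Raise it by $\epsilon$ on valued units and set it to zero elsewhere. The new bid wins each valued unit that was previously won or tied. Thus
\[
\reg(\bv,\bb)+K\epsilon\ \ge\ \eta^4\,\mathbb P[\text{a valued unit loses a tie}]+\mathbb E[\text{payment for unvalued units}].
\]
Every tie between facing units has a loser. So two valued facing units tie with probability $O(\delta\eta^{-4})$. A bid above $\gamma^2$ wins with probability at least $1/2$, by the first step. So the probability that some unvalued unit bids above $\gamma^2$ is $O(\gamma^2)$.

\textbf{Linearization.} Discard each pair of a nonzero type and a bid for which the bid is high, the regret exceeds $\gamma\eta$, or the conditional probability of a tie between valued facing units exceeds $\gamma\eta$. By Markov's inequality, the discarded mass is $O(\delta\gamma^{-2}\eta^{-5})\le\eta/2$.

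Let $L_k(x)$ be the probability that the rival's unit facing unit $k$ is valued and bids above $x$. Then $L_k=O(\gamma\eta^{-5})$. The sums below range over valued units. A retained bid has $b_k=O(\gamma\eta^{-5})$ on these units by \eqref{eq:high}, and it satisfies $L_k(b_k^-)\le L_k(b_k)+\gamma\eta$. Hence
\[
\mathsf U_\bv(\bb)\le\sum_k(v_k-b_k)(1-L_k(b_k))\le\sum_k\big(v_k-b_k-v_kL_k(b_k^-)\big)+O(\gamma\eta).
\]
Conversely, for every real nonincreasing $\bb'\ge0$, some permitted bid earns at least
\[
\sum_k\big(v_k-b'_k-v_kL_k(b'_k)\big)-O(\gamma^2).
\]
If $b'_1\le\eta^4$, add $2\gamma^2$ on valued units, round down to the grid, and bid zero elsewhere. If $b'_1>\eta^4$, the displayed sum is smaller than its value at $\bb'=0$.

It remains to identify $L_k$. A valued fringe unit faces a valued unit only if the rival is a main type. In the i.i.d.\ version this uses $K\ge6$. So on line $j$,
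\[
v_kL_k(\gamma a)=\gamma\,\big(G_j(\infty)-G_j(a)\big)/g_j+O(\gamma\eta).
\]
A main type has values $O(\eta)$ and meets another main type with probability $O(\gamma)$. So on line $j$,
\[
v_kL_k(\gamma\beta)=\gamma\,w_j\big(P_j(\infty)-P_j(\beta)\big)+O(\gamma\eta).
\]
For its first $K-3$ units, which face unvalued fringe units, $v_kL_k=O(\gamma\eta)$. The bids on these units are at least $\gamma\beta_1$, and in a deviation we set them equal to the line-1 bid. This accounts for $c_1=K-2$. Dividing by $\gamma$ and dropping constants proves (b) for the retained measures.

Finally, replace each type's retained bid distribution by the empirical distribution of a large sample. By the Glivenko--Cantelli theorem, the sample can be chosen so that all distribution functions change by at most $\eta/2$ in total mass. This gives finite support, proves (a), and preserves (b). \qed

\subsection{Proof of Lemma~\ref{lem:structure}}

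Every comparison of bids below uses Lemma~\ref{lem:contest}(b).

\textbf{Step 1: the fringe earns almost nothing.} The zero bid gives the fringe a nonnegative payoff. Since $G_j=O(1)$, played fringe bids are $O(1)$. A main type can therefore outbid the whole fringe at cost $O(1)$. Let $x_j$ be the lowest played $\beta_j$ with $w_j>0$. The type that plays it does not gain from this deviation, so $\mathsf F(a_j>x_j)=O(\eta^{-j})$.

For $j\le4$, call a played fringe bid \emph{$j$-clean} if $a_l\le x_l$ for all $l<j$. Such a bid has $h_l(a_l^-)\le0$ for $l<j$. The bids that are not $j$-clean have mass $O(\eta^{1-j})$. The fringe has mass about $\eta^{-5}$, so a $4$-clean bid exists, and the fringe's best payoff is $O(\eta)$. Bidding zero on the lines before $j$ gives
\begin{equation}\label{eq:entry}
\sum_{l\ge j}h_l(a_l)\le O(\eta)\qquad\text{for all }0\le a_j\le\dots\le a_3 .
\end{equation}
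A played bid earns at least $-O(\eta)$. So every $j$-clean bid satisfies
\begin{equation}\label{eq:clean}
\sum_{l\ge j}h_l(a_l^-)\ge-O(\eta)\qquad\text{and}\qquad h_j(a_j^-)\ge-O(\eta),
\end{equation}
where the second inequality follows from the first and from \eqref{eq:entry} for $j+1$.

\textbf{Step 2: a lower bound at stops.} Let $t$ be a large constant multiple of $\eta$, and let $y\ge t$ be a $j$-stop. The type playing it could lower $\beta_j$ to $y-t$. Hence
\[
w_j\,\eta^j\,\mathsf F(y-t<a_j<y)\ge t-O(\eta).
\]
Bids that are not $j$-clean contribute $O(\eta)$ to the left side. So some $j$-clean bid has $a_j\in(y-t,y)$. By \eqref{eq:clean},
\begin{equation}\label{eq:lower}
G_j(y^-)\ge g_jy-O(\eta)\qquad\text{for every $j$-stop }y.
\end{equation}
For $y<t$ this inequality is trivial.

\textbf{Step 3: an upper bound.} Taking all $a_l=10$ in \eqref{eq:entry} gives $G_j(10)\le30g_j+O(\eta)$. Class $j$ has mass about $40g_j$, so it has a stop above $10$. By Step~2, some $j$-clean bid has $a_j>9$. For $j\ge2$ and $x\le9$, apply \eqref{eq:entry} to $(x,a_j,\dots,a_3)$ and subtract the first inequality of \eqref{eq:clean}. This gives $h_{j-1}(x)\le O(\eta)$. The same bound for $h_3$ is a case of \eqref{eq:entry}. Thus, for every $j$,
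\begin{equation}\label{eq:upper}
G_j(x)\le g_jx+O(\eta)\qquad\text{on }[0,9].
\end{equation}

Suppose a writer plays $\beta_1\le9$. Take a class-1 type with a stop $y>10$. Its weight is at most $K\lambda$, so $K\lambda(P_1(y)-P_1(\beta_1))\ge c_1(y-\beta_1)-O(\eta)$. The writer's first weight is $2K\lambda$, so raising $\beta_1$ to $y$ gains it at least $1-O(\eta)$. This contradiction shows that writers play $\beta_1>9$.

\textbf{Step 4: bids do not straddle stops.} A type with $j$-stop $x$ can raise all its valued coordinates to at least $y\ge x$ at a cost of at most $k_j(y-x)$. Therefore
\begin{equation}\label{eq:raise}
P_j(y)-P_j(x)\le\frac{k_j}{w_j}(y-x)+O(\eta).
\end{equation}
For a class type of slope $\sigma$, we have $k_j/w_j=\sigma/\lambda\le3/\lambda$. All types of depth at most two are class types.

Let $j\le2$ and let $x$ be a $j$-stop. Consider a played bid of a deeper type with $\beta_{j+1}\le x<\beta_j$, excluding writers if $j=1$. Then $w_j\le K$. Lowering $\beta_j$ to $x$ saves at least $\beta_j-x$, and by \eqref{eq:raise} it loses at most $0.03(\beta_j-x)+O(\eta)$. So for these types,
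\begin{equation}\label{eq:straddle}
\beta_{j+1}\le x\quad\Longrightarrow\quad\beta_j\le x+O(\eta).
\end{equation}

\textbf{Step 5: there are no gaps.} We prove (a) on the larger interval $[0,j+1]$, by downward induction on $j$. Let $x<y$ be consecutive elements of the set formed by $0$ and the $j$-stops, with $x\le j+1$. By \eqref{eq:lower} and \eqref{eq:upper}, it suffices to show that $y-x=O(\eta)$. The same two inequalities give
\begin{equation}\label{eq:gapmass}
G_j(y^-)-G_j(x)\ge g_j(y-x)-O(\eta).
\end{equation}
The mass on the left belongs to types of depth greater than $j$. For $j=3$ there are none, and we are done.

For $j\le2$, these types have total mass at most $g_j/2$. Hence $y\le x+1\le j+2$. In particular, writers do not contribute to \eqref{eq:gapmass} when $j=1$. Split the mass into two parts.
\begin{itemize}
\item Bids with $\beta_{j+1}>x$ have $\beta_{j+1}\in(x,y)$. By induction, their mass is at most $g_{j+1}(y-x)+O(\eta)$.
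\item Bids with $\beta_{j+1}\le x$ have mass $O(\eta)$. If $x=0$, this follows from \eqref{eq:upper}. Otherwise, \eqref{eq:straddle} puts $\beta_j$ in $(x,x+O(\eta)]$, which carries mass $O(\eta)$ by \eqref{eq:lower} and \eqref{eq:upper}.
\end{itemize}
Thus $(g_j-g_{j+1})(y-x)=O(\eta)$, which proves (a).

For (b), apply \eqref{eq:straddle} at a $j$-stop in $[\beta_{j+1},\beta_{j+1}+O(\eta)]$, for each relevant $j$. For (c), apply \eqref{eq:raise} at a $j$-stop in $[x-O(\eta),x]$. \qed

\subsection{Proof of Lemma~\ref{lem:envelope}}

\textbf{Ranks.} Let $N_j(x)$ be the mass of class $j$ with stop at most $x$. By Lemma~\ref{lem:structure}(a) and (b), the following identities hold on $[0,1]$ up to $O(\eta)$:
\[
G_3=N_3+\nu,\qquad G_2=N_2+G_3,\qquad G_1=N_1+G_2-\nu_{\rm w}.
\]
Hence $N_j=m_jr_j+O(\eta)$. In particular $N_3(x)=x+O^*(\mu)$, so the stops of class~3 are $O^*(\mu)$-dense in $X$. The increments of $N_j$ are bounded by those of $G_j$. So a subinterval of $[0,2]$ of length $t$ carries class-$j$ mass $O(t+\eta)$.

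\textbf{Sorting.} A class-$j$ type of slope $\sigma$ maximizes, up to $O(\eta)$,
\[
\sum_ln^j_lP_l(\beta_l)-\sigma\bar\beta,\qquad\text{where }\bar\beta=\frac1{k_j}\sum_{l\le j}c_l\beta_l .
\]
Adding the incentive inequalities for two played bids of the class gives $(\sigma'-\sigma)(\bar\beta'-\bar\beta)\le O(\eta)$. The average $\bar\beta$ is at least the stop, and it exceeds the stop by $O(\eta)$ when the stop is at most $1.5$.

Suppose slope $\sigma$ plays a stop $x\in X$. Then all class-$j$ mass with stop at least $x+\sqrt\eta$ has slope at most $\sigma+O(\sqrt\eta)$. All class-$j$ mass with stop at most $x-\sqrt\eta$ has slope at least $\sigma-O(\sqrt\eta)$. The mass in between is $O(\sqrt\eta)$. When the class is listed by decreasing slope, the slope at cumulative mass $t$ is $S_j(t/m_j)+O(\eta)$. Since $S_j$ is Lipschitz,
\[
\sigma=\psi(x)+O(\sqrt\eta),\qquad\text{where }\psi(x):=S_j(N_j(x)/m_j)=S_j(r_j(x))+O(\eta).
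\]

\textbf{Envelope.} By Lemma~\ref{lem:structure}(b) and (c), this type loses $O(\eta)$ by bidding exactly $x$ on all its valued lines. Comparing with the bid that equals $y$ on those lines gives
\begin{equation}\label{eq:tangent}
V_j(y)-V_j(x)\le\psi(x)(y-x)+O\big(\sqrt\eta\,|y-x|+\eta\big).
\end{equation}
The function $\psi$ is nonincreasing. For class-$j$ stops $x<x'$ in $X$ with $N_j(x')-N_j(x)=O(\sqrt\eta)$, using \eqref{eq:tangent} in both directions yields
\[
V_j(x')-V_j(x)=\int_x^{x'}\psi+O\big(\sqrt\eta\,(x'-x)+\eta\big).
\]
Atoms of $N_j$ in $X$ have mass $O(\eta)$, so any two class-$j$ stops in $X$ are joined by a monotone chain of $O(1/\sqrt\eta)$ such steps. Summing shows that $V_j(x)-\int_0^x\psi$ is constant on these stops, up to $O(\sqrt\eta)$. Call the constant $A_j$.

For any other $y\in X$, apply \eqref{eq:tangent} at the nearest class-$j$ stop in $X$. Between that stop and $y$, the function $\psi$ varies by $O(\eta)$. This proves the upper bound. For $j\le2$ the nearest stop is within $O(\eta)$, and Lemma~\ref{lem:structure}(c) gives the matching lower bound. \qed

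\subsection{Proof of Lemma~\ref{lem:probes}}

Fix a probe $e$. Its \emph{pooled lines} are lines $2$ and $3$ if it is a writer, and all three lines otherwise. Their total cost coefficient is $k=2$ or $k=K$, respectively. On these lines its weights are $(k/\sigma_e)\,\bu^e$.

\textbf{Probes stay below $1$.} By Lemma~\ref{lem:envelope}, class~3 has a stop $x^*\in[0.95,0.96]$, played by a type of slope at most $1.6$. Suppose the probe plays $\beta_3>x^*$, and lower all its pooled coordinates to $x^*$.

By \eqref{eq:raise}, the term $w_3P_3$ falls by at most $0.85k(\beta_3-x^*)+O(\eta)$, while the cost on line~3 falls by $\beta_3-x^*$. By Lemma~\ref{lem:structure}(c), the net gain on each other pooled line $j$ is at least $(c_j-0.03)(\beta_3-x^*)-O(\eta)$. The total gain is at least $(0.15k-0.06)(\beta_3-x^*)-O(\eta)$. Therefore $\beta_3\le0.97$, and the pooled coordinates agree up to $O(\eta)$ by Lemma~\ref{lem:structure}(b).

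\textbf{The pooled payoff.} Hold a writer's first coordinate fixed above $9$. Up to an additive constant and the factor $k/\sigma_e$, bidding $x\in[0,1]$ on the pooled lines earns
\[
U_e(x)=\langle\bu^e,\mathbf P(x)\rangle-\sigma_ex .
\]
Define
\begin{align*}
D_e(x)&=\theta_ex+\int_0^x\Big(S_3(r_3(z))-S_3(z)+\frac{\omega_e}\lambda\big(S_1(r_1(z))-S_1(z)\big)\Big)\,dz,\\
\widehat U_e(x)&=-\tau(x-q_e)^2(x-q'_e)^2-\tfrac12(x-\tfrac12)_+^2+D_e(x).
\end{align*}
The function $D_e$ is $O^*(\mu)$-Lipschitz. Recall that $\sqrt\eta=\mu^2$. By \eqref{eq:wells}, \eqref{eq:basis} and Lemma~\ref{lem:envelope}, there is a number $A$ such that
\[
U_e\le A+\widehat U_e+O(\mu^2)\quad\text{on }X,
\]
with equality up to $O(\mu^2)$ at the stops of class~3. The inequality extends to $[0,\sqrt\eta]$ because $\langle\bu^e,\mathbf P\rangle$ is nondecreasing.

The probe can deviate to a class-3 stop within $O^*(\mu)$ of either endpoint of $e$. So each stop $x$ that it plays satisfies
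\begin{equation}\label{eq:best}
\widehat U_e(x)\ge\max\{D_e(q_e),D_e(q'_e)\}-O^*(\mu^2).
\end{equation}
It follows that $\tau(x-q_e)^2(x-q'_e)^2=O^*(\mu)$. Since $|q_e-q'_e|\ge d^{-30}$ and $\mu=\tau^5$, the stop is within $O^*(\tau^2)$ of an endpoint $q$. As $\widehat U_e\le D_e$, inequality \eqref{eq:best} then gives
\begin{equation}\label{eq:choice}
D_e(q)\ge\max\{D_e(q_e),D_e(q'_e)\}-O^*(\mu\tau^2).
\end{equation}

\textbf{Comparing the endpoints.} Each probe $e$ has mass $\mu(1-\phi_e)+O(\eta)$ near its tail and $\mu(1+\phi_e)+O(\eta)$ near its head. Up to an error of $O^*(\mu\tau^2)$ in $L^1[0,1]$, we therefore have
\[
\nu=\bar\nu-\mu I,\qquad\nu_{\rm w}(z)=\bar\nu_{\rm w}(z)-\mu\sum_t\tilde p_t\,\ind{\ell_t\le z\le0.6-\ell_t}.
\]
On $[0.1,0.4]$, Taylor expansion of $S_1$ and $S_3$ gives, almost everywhere,
\[
D_e'(z)=\theta_e+R(z)\nu(z)-\kappa\omega_ez\,\nu_{\rm w}(z)+O^*(\mu^2).
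\]
Integrate from $q_e$ to $q'_e$ and substitute \eqref{eq:tilt}. The terms in $\bar\nu$ and $\bar\nu_{\rm w}$ cancel, leaving
\[
D_e(q'_e)-D_e(q_e)=\mu\big(J_e+O^*(\tau^2)\big).
\]
By \eqref{eq:choice}, for a suitable $\Delta=O^*(\tau^2)$, no mass lies near the tail if $J_e>\Delta$, and none lies near the head if $J_e<-\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}

\textbf{Flow is almost conserved.} Lemma~\ref{lem:probes} gives $\phi_eJ_e\ge-\Delta$ for every edge. Multiplying \eqref{eq:J} by $\phi_e$ and summing over the edges, we obtain
\[
\int R\,I^2\,dz=O^*(\tau).
\]
The function $I$ is constant between consecutive nodes, and it vanishes before the first node and after the last. The nodes are at least $d^{-30}$ apart, and $R\ge1/(2\lambda)$. Hence $|I|=O^*(\sqrt\tau)$ everywhere.

Each node has exactly one outgoing edge $e$ and one incoming edge $e'$, and $I$ jumps there by $\phi_e-\phi_{e'}$. Following a cycle from its writer gives
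\begin{equation}\label{eq:flow}
\phi_e=\tilde p_s+O^*(\sqrt\tau)\qquad\text{for all }e\in Z_s .
\end{equation}

\textbf{Each cycle best responds.} Around $Z_s$, the functions $\chi_e$ sum to zero, and so do the increments of $W_{\tilde\bp}$. Thus both the integral in \eqref{eq:J} and the constant $\omega_0$ in \eqref{eq:basis} drop out of the sum. With $\mathbf z=Q\tilde\bp+\mathbf f$, Lemma~\ref{lem:cycles}(c) yields
\[
\Big|\frac1\kappa\sum_{e\in Z_s}J_e-z_s\Big|\le d^{-2}+O^*(\tau).
\]
Take $C$ large, and suppose $z_s>2d^{-2}$. Then some edge of $Z_s$ has $J_e=\Omega(\tau d^{-14})>\Delta$. That edge has $\phi_e=1$, so $\tilde p_s\ge1-O^*(\sqrt\tau)$ by \eqref{eq:flow}. Likewise, $z_s<-2d^{-2}$ implies $\tilde p_s\le-1+O^*(\sqrt\tau)$. In every case, $|z_s|-\tilde p_sz_s\le4d^{-2}$.

The writer of $Z_s$ has its tail at most $0.25$ and its head at least $0.35$. By Lemma~\ref{lem:contest}(a), the vector $\bp$ in \eqref{eq:decode} differs from $\tilde\bp$ by $O(\eta/\mu)$ in each coordinate. Therefore $\gap(\bp)\le5d^{-2}$. \qed

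\subsection{Proofs of Corollaries~\ref{cor:complete} and~\ref{cor:robust}}

\textbf{Completeness.} Hardness follows from Theorem~\ref{thm:main}, with $\epsilon=\delta$ in the grid case, and Proposition~\ref{prop:rub}.

For membership on a grid, regard each valuation of each bidder as a separate player. Since $K$ is fixed and there are two bidders, this is a polymatrix game of polynomial size. Finding an approximate Nash equilibrium of such a game is in \PPAD{} \citep{dfp}.

For continuous bids, find a $\delta/2$-equilibrium on a grid with $\epsilon\le\delta/(2K)$. Given a real deviation, replace each $b_k$ by the smaller of two numbers: the first multiple of $\epsilon$ strictly above $b_k$, and the largest multiple of $\epsilon$ not above $v_k$. The new bid is nonincreasing, satisfies NOB, and earns a nonnegative amount on each unit. If the first number is used, the unit is won whenever it was won before, at an extra cost of at most $\epsilon$. Otherwise $v_k-b_k\le\epsilon$. So rounding loses at most $K\epsilon$, and the profile is a $\delta$-equilibrium for continuous bids. \qed

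\medskip
\textbf{Cost of capital.} Multiply all values and $\delta$ by $\alpha$. This multiplies all utilities by $\alpha$. The auction enters the analysis only through Lemma~\ref{lem:contest}, whose deviations bid at most $2\eta^4$ on valued units and so still satisfy NOB.

\textbf{Densities.} Spread each atom uniformly over a small box of valid valuations within distance $\delta/(4K)$ of it in the maximum norm. This changes the utility of any bid by at most $\delta/4$. Averaging a $\delta/2$-equilibrium over each box therefore gives a $\delta$-equilibrium of the original auction. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}

Given a game, build the auction of Theorem~\ref{thm:main} with $\epsilon=\delta$, and simulate the learning rule for $T$ rounds. This takes polynomial time. With probability at least $1/2$, one of the $2T$ candidate profiles is a $\delta$-equilibrium.

For each candidate, estimate the vector \eqref{eq:decode} by sampling bids at $\bv^1,\dots,\bv^d$. Polynomially many samples make all estimates accurate to within $d^{-4}$ with probability at least $0.9$. On both events, some estimate has gap at most $5d^{-2}+O(d^{-3})\le1/d$. The gap can be evaluated exactly, so we can recognize this estimate, and repeat the procedure if there is none. By Proposition~\ref{prop:rub}, this solves a \PPAD-hard problem in randomized polynomial time. \qed

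\end{document}
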